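# Collapse and Comparison of Extended Critical Cones for Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider tracking problems for a semilinear heat equation with distributed controls, box constraints and no Tikhonov term. Casas and Tröltzsch gave two second order sufficient conditions for these problems, one for weak and one for strong local minima, on different extensions of the critical cone. We show that in space dimension $N\ge2$ the second condition holds only if it holds on the whole control space. Suppose in addition that the terminal target is absent, or continuous with zero boundary values. Then the second condition is strictly stronger than the first if $N\ge 2$, and strictly weaker if $N=1$. We also find a cone condition that is strictly weaker than the later one of Casas and Mateos. It is necessary and sufficient for strong quadratic growth with constants independent of the inactive control bounds.

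**Keywords** Optimal control, semilinear parabolic equation, second order conditions, critical cone, strong local minimum, counterexample

**Mathematics Subject Classification** 49K20, 35K58

## 1 Introduction

We are concerned with the problem

$$\text{Minimize } J(u)=\frac12\int_Q (y_u-y_Q)^2\,dxdt+\frac\gamma2\int_\Omega (y_u(T)-y_T)^2\,dx, \tag{1.1}$$

where the state $y_u$ solves

$$\partial_t y-\Delta y+R(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega, \tag{1.2}$$

and the control is restricted by

$$a\le u\le b\quad\text{a.e. in }Q. \tag{1.3}$$

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The numbers $a<b$ and $\gamma\ge0$ are finite, and $y_0,y_T\in L^\infty(\Omega)$. The functions $y_Q$ and $R(\cdot,\cdot,0)$ lie in $L^p(Q)$ for some $p\geq 2$ with $p>N/2+1$.

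The function $R$ is measurable in $(x,t)$ and of class $C^2$ in $y$, and $R_y$ is bounded from below. For $y$ in bounded intervals, $R_y$ and $R_{yy}$ are bounded, and $R_{yy}$ is continuous in $y$ uniformly in $(x,t)$. This is the setting of Casas and Tröltzsch [6] with Tikhonov parameter zero. Where indicated, we also assume

$$\gamma=0,\qquad\text{or}\qquad y_T\in C(\bar\Omega)\ \text{ and }\ y_T=0\text{ on }\partial\Omega. \tag{1.4}$$

Let $\bar u$ be a stationary control with state $\bar y$ and adjoint state $\bar\varphi$. Following Casas [1], one asks $J''(\bar u)v^2$ to dominate the squared $L^2$-norm of the linearized state $\eta_v$, for all $v$ in an extension of the critical cone. Two extensions appear in [6]; see also [5].

The cone $C^\tau$ requires $v$ to vanish where $|\bar\varphi|\ge\tau$. The associated condition (C) yields a weak local minimum [6, Theorem 8]. The cone $E^\tau$, in the tradition of Maurer and Zowe [11], requires $J'(\bar u)v$ to be small compared with the $L^2$-norm of $\eta_v$. The associated condition (E) yields a strong local minimum [6, Theorem 9].

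Casas and Mateos [4, Section 1] asked whether one of these extensions is better than the other, and noted that they are hard to compare. They avoided the comparison by proving strong optimality under a condition (CG) on $C^\tau\cap G^\tau$, where $G^\tau$ is the $L^1$-version of $E^\tau$. Intersections of this kind remain in use [3].

We answer their question for (1.1)–(1.3) and determine how far such conditions can be weakened. Let (H) be the pointwise condition
$$\operatorname*{ess\,inf}_Q\,\big(1-R_{yy}(\cdot,\cdot,\bar y)\bar\varphi\big)>0,$$
under which $J''(\bar u)$ is coercive in every direction. Let (C$_0$) be coercivity on the critical cone itself, and let (F) be coercivity on a new cone defined in Section 2. Under (1.4) we prove

$$
\begin{aligned}
N\ge2:&\qquad (\mathrm H)\Leftrightarrow(\mathrm E)\ \Rightarrow\ (\mathrm C)\ \Rightarrow\ (\mathrm{CG})\ \Rightarrow\ (\mathrm F)\ \Rightarrow\ (\mathrm C_0),\\
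N=1:&\qquad (\mathrm H)\ \Rightarrow\ (\mathrm C)\ \Rightarrow\ (\mathrm E)\Leftrightarrow(\mathrm{CG})\ \Rightarrow\ (\mathrm F)\ \Rightarrow\ (\mathrm C_0).
\end{aligned}\tag{1.5}
$$

None of the one-way implications can be reversed, in any dimension, even for $R=y^3$.

Thus, for $N\ge2$, Theorem 9 of [6] applies only where no cone is needed. For $N=1$ it is already as general as the theorem of [4], within our class of problems. We also show that (CG) is unchanged if the $L^1$-norm is replaced by any other norm that is continuous on $L^2$. Finally, (F) characterizes strong quadratic growth that is uniform in the inactive bounds.

For fixed bounds, growth can also come from the first derivative, and we do not claim that (F) is necessary then. This effect is captured by the curvature terms of Christof and Wachsmuth [7], and by the conditions on the sum of the first and second variations in [2, 8]. Condition (F) may be viewed as a homogeneous counterpart of the latter.

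## 2 The Linearized Equation and the Critical Cones

By [6, Theorems 1 and 2], the mapping $u\mapsto y_u$ is of class $C^2$ from $L^p(Q)$ to $W(0,T)\cap L^\infty(Q)$, where $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Fix an admissible control $\bar u$ with state $\bar y$, and put
$$A=\partial_t-\Delta+R_y(\cdot,\cdot,\bar y),\qquad A^*=-\partial_t-\Delta+R_y(\cdot,\cdot,\bar y).$$
All equations below carry zero boundary values on $\Sigma$. We define $\eta_v$, $\bar\varphi$ and $\psi$ by
$$A\eta_v=v,\quad \eta_v(0)=0;\qquad A^*\bar\varphi=\bar y-y_Q,\quad \bar\varphi(T)=\gamma(\bar y(T)-y_T);\qquad A^*\psi=1,\quad \psi(T)=0 .$$
The functions $\bar\varphi$ and $\psi$ are bounded and continuous in $Q$, and $\psi>0$ there. Under (1.4), $\bar\varphi$ is continuous on $\bar Q$ and vanishes on $\Sigma$; see [10, Chapter III].

Let $H$ be the space of pairs $(\xi,\xi_T)\in L^2(Q)\times L^2(\Omega)$, with the second component dropped if $\gamma=0$. We denote such a pair by $\xi$, and identify $\eta\in W(0,T)$ with $(\eta,\eta(T))$. We write
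$$\|\xi\|_k^k=\|\xi\|_{L^k(Q)}^k+\gamma\|\xi_T\|^k_{L^k(\Omega)}\quad(k=1,2),\qquad \|\eta\|_\infty=\|\eta\|_{L^\infty(Q)}.$$
Then $H$ is a Hilbert space with norm $\|\cdot\|_2$, and $\|\eta\|_2^2\le\|\eta\|_1\|\eta\|_\infty$ for bounded $\eta\in W(0,T)$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

Points of $\mathbb R^{N+1}$ are denoted by $X,Y$. We use the metric $d((x,t),(x',t'))=\max\{|x-x'|,|t-t'|^{1/2}\}$, whose balls satisfy $|B_r(X)|\asymp r^{N+2}$. By the maximum principle, $v\ge0$ implies $\eta_v\ge0$. Comparison with the Gauss kernel gives

$$|\eta_v(X)|\lesssim\int_Q d(X,Y)^{-N}|v(Y)|\,dY,\qquad \|\eta_v\|_k\lesssim\|v\|_{L^k(Q)}\quad(k=1,2,\infty). \tag{2.1}$$

The kernel $d^{-N}$ is locally square integrable exactly when $N=1$. Hence

$$\|\eta_v\|_{L^2(Q)}\lesssim\|v\|_{L^1(Q)}\qquad\text{if }N=1. \tag{2.2}$$

Integration by parts yields

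$$\int_Q\eta_v=\int_Q\psi v. \tag{2.3}$$

Set $\rho=R_{yy}(\cdot,\cdot,\bar y)$ and $h=1-\rho\bar\varphi$. By [6, Theorem 3], $J'(\bar u)v=\ell(v)$ and $J''(\bar u)v^2=q(\eta_v)$, where
$$\ell(v)=\int_Q\bar\varphi v,\qquad q(\xi)=\|\xi\|_2^2-\int_Q\rho\bar\varphi\,\xi^2=\int_Q h\,\xi^2+\gamma\int_\Omega\xi_T^2 .$$

From now on $\bar u$ is *stationary*: almost everywhere, $\bar u=a$ where $\bar\varphi>0$ and $\bar u=b$ where $\bar\varphi<0$. On the cone
$$S=\{v\in L^2(Q):\ v\ge0\text{ where }\bar u=a,\ \ v\le0\text{ where }\bar u=b\}$$
we then have $\ell(v)=\int_Q|\bar\varphi||v|$. The critical cone is $C_0=\{v\in S:\ell(v)=0\}$. For $\tau>0$ and a seminorm $\pi$ on $L^2(Q)$, let

$$
\begin{aligned}
C^\tau&=\{v\in S:\ v=0\text{ where }|\bar\varphi|\ge\tau\},\\
M_\pi^\tau&=\{v\in S:\ \ell(v)\le\tau\,\pi(v)\},\\
F^\tau&=\{v\in S\cap L^\infty(Q):\ \ell(v)\,\|\eta_v\|_\infty\le\tau\|\eta_v\|_2^2\}.
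\end{aligned}
$$

We write $E^\tau$ for $M^\tau_\pi$ if $\pi(v)=\|\eta_v\|_2$, and $G^\tau$ if $\pi(v)=\|\eta_v\|_1$. Notice that $F^\tau\subset G^\tau\subset E^{c\tau}$ with a constant $c$.

We call $J''(\bar u)$ *coercive* on a cone if there is $\sigma>0$ with
$$q(\eta_v)\ge\sigma\|\eta_v\|_2^2$$
for all $v$ in that cone. The conditions (C), (E), (G), (CG) and (F) require coercivity, for some $\tau>0$, on $C^\tau$, $E^\tau$, $G^\tau$, $C^\tau\cap G^\tau$ and $F^\tau$, respectively. Condition (C$_0$) requires coercivity on $C_0$, and (H) means $\operatorname{ess\,inf}h>0$. The slightly different normalizations in [4, 6] only change the value of $\tau$.

Clearly (H) implies coercivity on $L^2(Q)$, and each of (C), (E), (G) implies (CG).

## 3 Comparison of the Known Conditions

### 3.1 The case $N\ge2$

Assumption (1.4) is not needed in this subsection.

**Theorem 1** ($N\ge2$; **Collapse of the cones**) *Let $N\ge2$.*

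(i) *Let $\pi$ be any seminorm on $L^2(Q)$, and suppose that $\ell(v_0)<\tau\pi(v_0)$ for some $v_0\in S$. If $J''(\bar u)$ is coercive on $M_\pi^\tau$ with constant $\sigma$, then $h\ge\sigma$ a.e. in $Q$.*

(ii) *Condition (E), condition (H), and coercivity on $L^2(Q)$ are equivalent.*

(iii) *Unless $\bar u\equiv a$ or $\bar u\equiv b$, they are also equivalent to (G).*

The proof uses concentrating variations, as for the Legendre condition in the calculus of variations. The point is that they belong to $E^\tau$ even where the constraint is strongly active.

**Lemma 1** *Let $N\ge2$. For almost every $X_0\in Q$ there are $w_r\in S$ with $\|w_r\|_{L^1(Q)}=1$ such that, as $r\searrow0$,*
$$\|\eta_{w_r}\|_2\to\infty,\qquad \frac{q(\eta_{w_r})}{\|\eta_{w_r}\|_2^2}\to h(X_0).$$

*Proof* The Lebesgue differentiation theorem holds for the balls $B_s=B_s(X_0)$. Hence, for almost every $X_0$,
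$$\omega(s):=\frac1{|B_s|}\int_{B_s}|h-h(X_0)|\to0\quad\text{as }s\searrow0,$$
and $X_0$ is a density point of $\{\bar u<b\}$ or of $\{\bar u>a\}$. We treat the first case; in the second, the sign of $w_r$ is reversed.

Let $w_r$ be the characteristic function of $B_r\cap\{\bar u<b\}$, normalized in $L^1(Q)$. Then $w_r\in S$ and $0\le w_r\lesssim r^{-N-2}$. By (2.1), $\eta_r=\eta_{w_r}$ satisfies

$$0\le\eta_r(X)\lesssim\big(r+d(X,X_0)\big)^{-N}. \tag{3.1}$$

In particular, $\eta_r(T)$ is bounded uniformly in $r$.

For small $s\ge r$, take $\zeta\in C_c^\infty(B_{2s})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_s$, and $|\partial_t\zeta|+|\Delta\zeta|\lesssim s^{-2}$. Then
$$1=\int_Q w_r\zeta=\int_Q\eta_r\,A^*\zeta\lesssim s^{-2}\int_{B_{2s}\setminus B_s}\eta_r+\int_{B_{2s}}\eta_r .$$
The last integral is $O(s^2)$ by (3.1). By the Cauchy–Schwarz inequality, there is $s_0>0$, independent of $r$, such that
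$$\int_{B_{2s}\setminus B_s}\eta_r^2\gtrsim s^{2-N}\qquad\text{for }r\le s\le s_0 .$$
We sum over $s_j=2^jr$, $j\ge0$. Since $N\ge2$,

$$\int_Q\eta_r^2\gtrsim\Lambda_r:=\sum_{s_j\le s_0}s_j^{2-N}\to\infty . \tag{3.2}$$

Now let $r<\varepsilon\le s_0$. We apply (3.1) on $B_r$, on the shells $B_{2s_j}\setminus B_{s_j}$ with $s_j\le\varepsilon$, and on the rest of $Q$. This gives
$$\int_Q|h-h(X_0)|\,\eta_r^2\lesssim\Lambda_r\sup_{s\le2\varepsilon}\omega(s)+\varepsilon^{-2N}.$$
Divide by $\int_Q\eta_r^2$ and use (3.2). Letting first $r$ and then $\varepsilon$ tend to zero, we obtain $\int_Q h\eta_r^2\big/\int_Q\eta_r^2\to h(X_0)$. The terminal terms are bounded and do not affect the limit. $\square$

*Proof of Theorem 1.* (i) Take $X_0$ and $w_r$ from Lemma 1, and put $\tilde w_r=\|\eta_{w_r}\|_2^{-1/2}w_r$. Then $\ell(\tilde w_r)\to0$ and $\|\eta_{\tilde w_r}\|_2\to\infty$.

If $\liminf\pi(\tilde w_r)>0$, then $v_r=\tilde w_r$ belongs to $M_\pi^\tau$ for small $r$. Otherwise $\pi(\tilde w_r)\to0$ along a sequence. Along this sequence, $v_r=v_0+\tilde w_r$ eventually belongs to $M_\pi^\tau$, because $\ell(v_0)<\tau\pi(v_0)$. In both cases $q(\eta_{v_r})/\|\eta_{v_r}\|_2^2\to h(X_0)$, whence $h(X_0)\ge\sigma$.

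(ii) For $\pi(v)=\|\eta_v\|_2$ and any $\tau>0$, the hypothesis of (i) holds with $v_0=w_r$ and $r$ small. So (E) implies (H), and the other implications are obvious.

(iii) If $\bar\varphi$ had no zero in the connected set $Q$, then $\bar u\equiv a$ or $\bar u\equiv b$. Hence, for every $\tau>0$, there is a ball in $Q$ on which $|\bar\varphi|<\tau\psi$. This ball supports a nonzero $v_0\in S$ of one sign. By (2.3),
$$\ell(v_0)<\tau\int_Q\psi|v_0|\le\tau\|\eta_{v_0}\|_1,$$
and (i) applies. $\square$

### 3.2 Intersected cones and the case $N=1$

Here we exploit that the nonconvex part of $q$ carries the factor $\bar\varphi$. We introduce a cone of states that does not depend on $\tau$:
$$K=\{\xi\in H:\ \text{there are }v_k\in S\text{ with }\ell(v_k)\to0\text{ and }\eta_{v_k}\rightharpoonup\xi\text{ in }H\}.$$

**Theorem 2 (Independence of the norm)** *Assume (1.4). Let $\|\cdot\|_*$ be any continuous norm on $H$, and put $\pi(v)=\|\eta_v\|_*$. The following statements are equivalent.*

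(i) *$J''(\bar u)$ is coercive on $C^\tau\cap E^\tau$ for some $\tau>0$.*

(ii) *$J''(\bar u)$ is coercive on $C^\tau\cap M_\pi^\tau$ for some $\tau>0$.*

(iii) *$q(\xi)>0$ for all $\xi\in K\setminus\{0\}$.*

*In particular, each of them is equivalent to (CG). If $N=1$, they are also equivalent to (E) and to (G).*

We need to split a direction without losing control of its state. A smooth cutoff achieves this.

**Lemma 2** *Assume (1.4) and let $s>0$. There are a smooth function $0\le\theta\le1$ and a compact linear operator $D$ on $L^2(Q)$ with the following properties.*

(i) *$\theta=0$ where $|\bar\varphi|\le s$, and $\theta=1$ where $|\bar\varphi|\ge2s$.*

(ii) *$\theta\eta_v=\eta_{\theta v}+D\eta_v$ for all $v\in L^2(Q)$. The function $D\eta$ depends only on the restriction of $\eta$ to $\{|\bar\varphi|<2s\}$.*

(iii) *If $v\in S$, then $(1-\theta)v\in C^{2s}$ and $\ell((1-\theta)v)\le\ell(v)$. With constants independent of $v$,*
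$$\|\eta_{\theta v}\|_1\lesssim\ell(v),\qquad\|\eta_{\theta v}\|_2\lesssim\|\eta_v\|_2,\qquad\|\eta_{\theta v}\|_\infty\lesssim\|\eta_v\|_\infty. \tag{3.3}$$

*Proof* The two sets in (i) are disjoint compact subsets of $\bar Q$. Choose $\theta\in C^\infty(\mathbb R^{N+1};[0,1])$ equal to $0$ on the first and to $1$ near the second. Define $D\eta$ by
$$A(D\eta)=(\partial_t\theta+\Delta\theta)\eta-2\operatorname{div}(\eta\nabla\theta),\qquad (D\eta)(0)=0.$$
The product rule gives (ii). The operator $D$ is continuous from $L^2(Q)$ to $W(0,T)$. It is therefore compact on $L^2(Q)$ and continuous into $H$. It is also bounded on $L^\infty(Q)$, by the maximum estimate for right-hand sides in divergence form [10, Theorem III.7.1].

This proves the last two estimates in (3.3). The first follows from (2.1) and $\|\theta v\|_{L^1(Q)}\le\ell(v)/s$. The other claims in (iii) follow from (i) and $0\le\theta\le1$. $\square$

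*Proof of Theorem 2.* (i) $\Rightarrow$ (ii). This holds because $M_\pi^\tau\subset E^{c\tau}$ with a constant $c$.

(ii) $\Rightarrow$ (iii). Let $\tau$ and $\sigma$ be the constants in (ii). Take $\xi\in K\setminus\{0\}$ with an associated sequence $v_k$, and apply Lemma 2 with $s=\tau/2$. By (3.3), $\eta_{\theta v_k}$ is bounded in $H$ and tends to zero in the norm $\|\cdot\|_1$. Hence it tends weakly to zero in $H$.

After replacing $v_k$ by $(1-\theta)v_k$, we may thus assume $v_k\in C^\tau$. This cone is convex and $\ell$ is linear. By Mazur's lemma, we may also assume that $\eta_{v_k}\to\xi$ strongly. Then $\pi(v_k)\to\|\xi\|_*>0$, so $v_k\in C^\tau\cap M_\pi^\tau$ for large $k$. In the limit, $q(\xi)\ge\sigma\|\xi\|_2^2>0$.

(iii) $\Rightarrow$ (i). We adapt the classical argument for Legendre forms. If (i) fails, there are $v_k\in C^{1/k}\cap E^{1/k}$ whose states $\eta_k$ satisfy
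$$\|\eta_k\|_2=1,\qquad q(\eta_k)<1/k. \tag{3.4}$$
A subsequence converges weakly to some $\xi\in K$.

Fix $s>0$ and take $\theta$ and $D$ from Lemma 2. Since $\theta v_k=0$ for large $k$, we have
$$\eta_{\theta v_k}\to0\quad\text{in }L^2(Q). \tag{3.5}$$
The compactness of $D$ now gives $\theta\eta_k\to\theta\xi$ in $L^2(Q)$. Therefore
$$\limsup_{k\to\infty}\int_Q|\bar\varphi|(\eta_k-\xi)^2\le 8s .$$
As $s$ is arbitrary, we conclude with (3.4) that
$$\int_Q\rho\bar\varphi\,\xi^2=\lim_{k\to\infty}\int_Q\rho\bar\varphi\,\eta_k^2\ge1\ge\|\xi\|_2^2 .$$
Thus $\xi\ne0$ and $q(\xi)\le0$, contrary to (iii).

Finally, let $N=1$. If (E) fails, there are $v_k\in E^{1/k}$ satisfying (3.4). Now (3.5) follows from (2.2) and $\|\theta v_k\|_{L^1(Q)}\le\ell(v_k)/s$, and the same argument contradicts (iii). Hence (iii) $\Rightarrow$ (E) $\Rightarrow$ (G) $\Rightarrow$ (CG). $\square$

The next result shows that (C) persists when (H) begins to fail.

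**Proposition 1** *Assume (1.4) and $h\ge0$. There is $\varepsilon>0$ such that (C) holds for all targets for which $\bar u$ is stationary with an adjoint state $\tilde\varphi$ satisfying $\|\tilde\varphi-\bar\varphi\|_\infty\le\varepsilon$.*

*Proof* Choose $s>0$ with $4s\|\rho\|_\infty\le1$, so that $h\ge1/2$ on $U=\{|\bar\varphi|<2s\}$. Let $v$ vanish where $|\bar\varphi|>s$. Lemma 2 gives $\eta_v=(1-\theta)\eta_v+D\eta_v$, and hence $\|\eta_v\|_{L^2(Q)}\lesssim\|\eta_v\|_{L^2(U)}$. Since $h\ge0$, there is $\sigma>0$ with $q(\eta_v)\ge2\sigma\|\eta_v\|_2^2$ for all such $v$.

If $\varepsilon\le s/2$, the cone $C^{s/2}$ formed with $\tilde\varphi$ consists of such directions. Replacing $\bar\varphi$ by $\tilde\varphi$ changes $h$ by at most $\varepsilon\|\rho\|_\infty$. It suffices to make this number smaller than $\sigma$. $\square$

**Corollary 1** *Let $N\ge2$, assume (1.4), and suppose that $\kappa=\operatorname{ess\,sup}\rho\bar\varphi>0$. For $\lambda>0$, replace the targets by $\bar y+\lambda(y_Q-\bar y)$ and $\bar y(T)+\lambda(y_T-\bar y(T))$. Then (E) holds exactly for $\lambda<1/\kappa$, while (C) holds on an interval $(0,\lambda_1]$ with $\lambda_1>1/\kappa$.*

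*Proof* The new adjoint state is $\lambda\bar\varphi$. Apply Theorem 1 for every $\lambda$, and Proposition 1 at $\lambda=1/\kappa$. $\square$

## 4 A Necessary and Sufficient Condition for Uniform Growth

We say that $J$ has *uniform strong growth* at $\bar u$ if there are $\delta,\varepsilon>0$ such that

$$J(\bar u+v)\ge J(\bar u)+\delta\|y_{\bar u+v}-\bar y\|_2^2\qquad\forall v\in S\cap L^\infty(Q)\text{ with }\|y_{\bar u+v}-\bar y\|_\infty<\varepsilon. \tag{4.1}$$

Only the bounds that are active at $\bar u$ are imposed here.

*Remark 1* This property can be expressed within the class (1.1)–(1.3). For $m\ge1$, replace $a,b,R$ by $ma$, $mb$, $R+(m-1)\bar u$. In the new problem the control $m\bar u+v$ has the state $y_{\bar u+v}$. Hence $m\bar u$ is stationary, with the same $\ell$, the same $q$ and the same cones. No condition of the type considered in Section 2 can distinguish these problems.

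The feasible increments are given by $m(a-\bar u)\le v\le m(b-\bar u)$. Every $v\in S\cap L^\infty(Q)$ is the $L^p$-limit of its truncations to these intervals. Thus (4.1) holds if and only if all these problems have strong quadratic growth at $m\bar u$ with constants independent of $m$.

**Theorem 3 (Characterization of uniform strong growth)**

(i) *Condition (F) holds if and only if $J$ has uniform strong growth at $\bar u$.*

(ii) *Under (1.4), (CG) implies (F).*

(iii) *Condition (F) implies (C$_0$).*

Theorem 3.1 of [4] derives from (CG) the inequality in (4.1) for controls satisfying (1.3). Under (1.4), Theorem 3 has a weaker hypothesis and a stronger conclusion, and no weaker hypothesis gives that conclusion. For the proof we need an expansion that does not involve the size of the control.

**Lemma 3** *For $v\in L^\infty(Q)$ put $e=y_{\bar u+v}-\bar y$. There is $\varepsilon_0>0$ such that*
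$$\tfrac12\|e\|_k\le\|\eta_v\|_k\le2\|e\|_k\qquad(k=2,\infty) \tag{4.2}$$
*whenever $\|e\|_\infty\le\varepsilon_0$ or $\|\eta_v\|_\infty<\varepsilon_0/2$. Moreover, uniformly in $v$,*
$$J(\bar u+v)-J(\bar u)=\ell(v)+\tfrac12q(\eta_v)+o(1)\|\eta_v\|_2^2\qquad\text{as }\|e\|_\infty\to0. \tag{4.3}$$

*Proof* We have $Ae=v-\frac12\rho_ee^2$, where $\rho_e=2\int_0^1(1-s)R_{yy}(\cdot,\cdot,\bar y+se)\,ds$. For $\|e\|_\infty\le1$, (2.1) gives
$$\|e-\eta_v\|_k\lesssim\|e\|_\infty\|e\|_k\qquad(k=2,\infty). \tag{4.4}$$
This proves (4.2) if $\|e\|_\infty\le\varepsilon_0$ and $\varepsilon_0$ is small.

Let now $\|\eta_v\|_\infty<\varepsilon_0/2$. The function $s\mapsto\|y_{\bar u+sv}-\bar y\|_\infty$ is continuous and vanishes at $0$. By the case just proved, it cannot take the value $\varepsilon_0$ on $[0,1]$. Hence $\|e\|_\infty<\varepsilon_0$.

Expanding the squares in (1.1) and using the adjoint equation, we find
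$$J(\bar u+v)-J(\bar u)=\ell(v)+\frac12\|e\|_2^2-\frac12\int_Q\rho_e\bar\varphi\,e^2 .$$
Since $\rho_e\to\rho$ uniformly as $\|e\|_\infty\to0$, (4.3) follows from (4.4). $\square$

*Proof of Theorem 3.* (i) For sufficiency we distinguish two cases, as in the proof of [6, Theorem 9]. Let (F) hold with $\tau$ and $\sigma$, and let $v$ be as in (4.1) with $\varepsilon\le\varepsilon_0$. If $v\in F^\tau$, then
$$\ell(v)+\tfrac12q(\eta_v)\ge\tfrac\sigma2\|\eta_v\|_2^2 .$$
If $v\notin F^\tau$, then $\ell(v)\ge\frac{\tau}{2\varepsilon}\|\eta_v\|_2^2$ by (4.2). Since $q$ is bounded on $H$, the same inequality holds for small $\varepsilon$. Lemma 3 yields (4.1).

Conversely, assume (4.1). Fix $0<\varepsilon_1<\frac12\min\{\varepsilon,\varepsilon_0\}$ such that the factor $o(1)$ in (4.3) has modulus at most $\delta/8$ for $\|e\|_\infty\le2\varepsilon_1$. Put $\tau=\varepsilon_1\delta/16$, and scale a given $v\in F^\tau\setminus\{0\}$ so that $\|\eta_v\|_\infty=\varepsilon_1$. Then $\ell(v)\le\frac\delta{16}\|\eta_v\|_2^2$, and (4.1)–(4.3) give
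$$\tfrac12q(\eta_v)\ge\Big(\frac\delta4-\frac\delta8-\frac\delta{16}\Big)\|\eta_v\|_2^2 .$$

(ii) We split the direction as in [4, 6], but with the smooth cutoff of Lemma 2. This makes a bound on $v$ unnecessary. Let (CG) hold with $\tau$ and $\sigma$, and take $\theta$ for $s=\tau/2$. Let $v\in F^{\tau'}\subset G^{\tau'}$, and put $v'=(1-\theta)v\in C^\tau$. By (3.3),
$$\|\eta_{\theta v}\|_1\lesssim\tau'\|\eta_v\|_1,\qquad \|\eta_{\theta v}\|_2^2\le\|\eta_{\theta v}\|_1\|\eta_{\theta v}\|_\infty\lesssim\ell(v)\|\eta_v\|_\infty\le\tau'\|\eta_v\|_2^2 .$$
For small $\tau'$, the first estimate gives $\ell(v')\le\tau'\|\eta_v\|_1\le\tau\|\eta_{v'}\|_1$. Hence $v'\in C^\tau\cap G^\tau$, and $q(\eta_{v'})\ge\sigma\|\eta_{v'}\|_2^2$. The second estimate then yields
$$q(\eta_v)\ge(\sigma-c\sqrt{\tau'})\|\eta_v\|_2^2$$
with $c$ independent of $v$ and $\tau'$. So (F) holds for small $\tau'$.

(iii) The truncations of an element of $C_0$ belong to every $F^\tau$ and converge to it in $L^2(Q)$. $\square$

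All implications in (1.5) are now proved.

## 5 Examples Separating the Conditions

**Theorem 4 (Strictness)** *For every $N$, $\Omega$ and $T$, the converse of each one-way implication in the corresponding line of (1.5) fails for a problem with $R=y^3$ and $\gamma=0$.*

The proof consists of the three examples below. In all of them
$$R=y^3,\qquad\gamma=0,\qquad a=0,\qquad b=1,\qquad y_0\equiv\mu>0,\qquad 6T\mu^2<1,\qquad\bar u=0 .$$
Then $0<\bar y\le\mu$ in $Q$, and $\bar y$ and $\psi$ are smooth in $Q$. Moreover, $S=\{v\ge0\}$ and $h=1-6\bar y\bar\varphi$. The control $\bar u$ is stationary whenever $\bar\varphi\ge0$. Only $y_Q$ changes from one example to the next.

### 5.1 Constant targets

Let $y_Q\equiv-\lambda$ with $\lambda>0$. Every admissible control satisfies $y_u\ge\bar y>y_Q$, so
$$J(u)\ge J(\bar u)+\tfrac12\|y_u-\bar y\|_2^2 .$$
Thus $\bar u$ is the unique global solution, with global quadratic growth.

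**Proposition 2** *Condition (CG) holds for all $\lambda>0$. There are $0<\lambda_0<\lambda_1<\lambda_2$ such that (H) holds exactly for $\lambda<\lambda_0$, while (C) holds for $\lambda\le\lambda_1$ and fails for $\lambda\ge\lambda_2$.*

*Proof* We have $\bar\varphi=\varphi_0+\lambda\psi$, where $A^*\varphi_0=\bar y$, $\varphi_0(T)=0$, and $0\le\varphi_0\le T\mu$. By (2.3), $\ell(v)\ge\lambda\|\eta_v\|_1$ on $S$. Hence $G^\tau=\{0\}$ for $\tau<\lambda$, and (CG) holds.

The function $\lambda\mapsto\inf h$ is continuous and concave. It is positive at $0$ and tends to $-\infty$. Let $\lambda_0$ be its unique positive zero. Proposition 1, applied at $\lambda_0$, provides $\lambda_1$.

To disprove (C) for large $\lambda$, we use directions close to $\Sigma$. Let $g\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $-\Delta g=1$. Take a smooth concave function $\Phi:[0,\infty)\to[0,1]$ that is linear near $0$, with $\Phi(0)=0$ and $\Phi=1$ on $[1,\infty)$. Put
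$$g_k=\Phi(kg),\qquad v_k=-\Delta g_k=k\Phi'(kg)-k^2\Phi''(kg)|\nabla g|^2 .$$
The function $v_k$ is bounded and nonnegative, and it vanishes where $g>1/k$. Since $\bar\varphi\in C(\bar Q)$ vanishes on $\Sigma$, every cone $C^\tau$ contains $v_k$ for large $k$.

The heat equation with source $v_k$ and zero data has the solution $\xi_k=g_k-e^{t\Delta}g_k\in[0,1]$. It converges in $L^2(Q)$ to $\xi=1-e^{t\Delta}1\ne0$. The potential in $A$ satisfies $0\le3\bar y^2\le1/(2T)$, so comparison gives $\frac12\xi_k\le\eta_{v_k}\le\xi_k$. Consequently,
$$\limsup_{k\to\infty}q(\eta_{v_k})\le|Q|-\frac32\lambda\int_Q\bar y\,\psi\,\xi^2,$$
which is negative for large $\lambda$. $\square$

Hence (C) does not imply (H), and (CG) does not imply (C). For $N\ge2$ and $\lambda\ge\lambda_2$, both conditions of [6] fail at the global solution. For $N=1$, condition (E) holds for every $\lambda$.

### 5.2 An adjoint state that vanishes on a Cantor set

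We construct a target for which (F) holds and (CG) fails. Choose $\alpha$ and $p$ with
$$0<\alpha<\min\{2,N\},\qquad \max\{2,N/2+1\}<p<\frac{2+\alpha}{2-\alpha}.$$
This is possible if $\alpha$ is close to $\min\{2,N\}$.

Let $Z\subset Q$ be a product of $N+1$ self-similar Cantor sets of dimension $(N-\alpha)/(N+2)$. Its natural measure assigns a mass $\asymp r^{N-\alpha}$ to $B_r(X)$ for $X\in Z$ and $r\le1$. Put $z(X)=d(X,Z)$ and $Z_r=\{z\le r\}$, and fix $r_0\le 1$ with $Z_{4r_0}\subset Q$. By counting disjoint balls centered in $Z$, we obtain for $r\le r_0$:

- $|Z_r|\asymp r^{2+\alpha}$;
- if $s\ge r$, then $Z_r\cap B_s(Y)$ is covered by $O((s/r)^{N-\alpha})$ balls of radius $r$, uniformly in $Y$.

For $r_j=2^{-j}r_0$, take smooth functions $0\le\zeta_j\le1$ that equal $1$ on $Z_{r_j}$, vanish outside $Z_{2r_j}$, and satisfy $|\partial_t\zeta_j|+|\nabla\zeta_j|^2+|\Delta\zeta_j|\lesssim r_j^{-2}$. Define
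$$\phi=\sum_{j\ge0}r_j^\alpha(1-\zeta_j)\psi\ \asymp\ z^\alpha\psi .$$
The image of the $j$-th term under $A^*$ has $L^p$-norm $\lesssim r_j^\alpha+r_j^{\alpha-2+(2+\alpha)/p}$. Both exponents are positive, so $A^*\phi\in L^p(Q)$. For $\lambda\ge1$ we choose $y_Q=\bar y-\lambda A^*\phi$, which gives $\bar\varphi=\lambda\phi$.

**Proposition 3** *For these targets, $F^\tau=\{0\}$ for small $\tau$, so (F) holds. Condition (CG) fails for large $\lambda$.*

*Proof* Fix $\beta$ with $\max\{0,N-2\}<\beta<N-\alpha$. The integral $\int_Qd(\cdot,X)^{-N}d(\cdot,Y)^{-N}$ is bounded for $N=1$. It grows at most logarithmically as $d(X,Y)\to0$ for $N=2$, and it is $O(d(X,Y)^{2-N})$ for $N\ge3$. Hence (2.1) gives

$$\|\eta_w\|_2^2\lesssim\int_Q\int_Q\frac{w(X)w(Y)}{d(X,Y)^\beta}\,dXdY\qquad\text{for }w\ge0. \tag{5.1}$$

Suppose that $w\ge0$ is supported in $Z_r$, $r\le r_0$, and that $\int_{B_s(Y)}w\le ms^N$ for all $Y$ and all $s\le r$. By the covering property, $\int_{B_s(Y)}w\lesssim mr^\alpha s^{N-\alpha}$ for all $s>0$. Since $\beta<N-\alpha$, summation over dyadic shells yields

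$$\int_Q\frac{w(Y)}{d(X,Y)^\beta}\,dY\lesssim m\,r^\alpha\qquad\text{for all }X\in Q. \tag{5.2}$$

*Failure of (CG).* For $w_r=\chi_{Z_r}/|Z_r|$ we can take $m\asymp r^{-\alpha}$. By (5.1) and (5.2), $\eta_{w_r}$ is bounded in $L^2(Q)$. Let $\xi$ be a weak limit along a sequence $r\searrow0$; it does not depend on $\lambda$. Since $\ell(w_r)\lesssim\lambda r^\alpha$, we have $\xi\in K$. By (2.3), $\int_Q\xi\ge\min_Z\psi>0$, so $\xi\ne0$. As $\bar y\phi>0$ a.e.,
$$q(\xi)=\int_Q(1-6\lambda\bar y\phi)\,\xi^2<0$$
for large $\lambda$. By Theorem 2, (CG) fails.

*Validity of (F).* Let $v\ge0$ be bounded, and put $v_1=v\chi_{Z_{r_0}}$ and $v_2=v-v_1$. If $s\le r_0$ and $B_s(Y)$ meets $Z_{r_0}$, then $B_{2s}(Y)\subset Q$. With a cutoff function $\zeta$ as in the proof of Lemma 1,
$$\int_{B_s(Y)}v\le\int_Q\eta_v\,A^*\zeta\lesssim\|\eta_v\|_\infty\,s^N .$$
Thus (5.2) applies to $v\chi_{Z_r}$ for every $r\le r_0$, with $m\asymp\|\eta_v\|_\infty$.

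By symmetry, the integral in (5.1) is at most twice its part over $\{z(Y)\le z(X)\}$. Using (5.2) with $r=z(X)$, we get
$$\|\eta_{v_1}\|_2^2\lesssim\|\eta_v\|_\infty\int_Qz^\alpha v_1\lesssim\|\eta_v\|_\infty\,\ell(v).$$
Furthermore, $0\le\eta_{v_2}\le\eta_v$, and $\psi\lesssim\phi$ outside $Z_{r_0}$. By (2.3),
$$\|\eta_{v_2}\|_2^2\le\|\eta_v\|_\infty\int_Q\psi v_2\lesssim\|\eta_v\|_\infty\,\ell(v).$$
Altogether, $\|\eta_v\|_2^2\lesssim\|\eta_v\|_\infty\ell(v)$, and $F^\tau=\{0\}$ for small $\tau$. $\square$

For large $\lambda$, Theorem 3 shows that $\bar u$ is a strong local minimum, although (C), (E) and (CG) all fail. The construction uses that $y_Q$ need only lie in $L^p(Q)$. We leave open whether (F) and (CG) differ for bounded targets.

### 5.3 The critical cone without extension

The last example is in the spirit of Dunn [9]. Fix $t_0\in(0,T)$ and put $\phi=(t-t_0)^2\psi$. The bounded target $y_Q=\bar y-\lambda A^*\phi$ gives $\bar\varphi=\lambda\phi>0$ a.e. Hence $C_0=\{0\}$, and (C$_0$) holds.

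The controls $v_s=\chi_{\{|t-t_0|<s\}}$ are admissible, and $0\le\eta_{v_s}\le2s$. By Duhamel's formula, $\eta_{v_s}/(2s)\to\xi$ in $L^2(Q)$ as $s\searrow0$. Here $\xi=0$ for $t<t_0$, while $A\xi=0$ for $t>t_0$ with $\xi(t_0)=1$. Fix $\lambda$ so large that $q(\xi)<0$. Since $\ell(v_s)=O(s^3)$, Lemma 3 gives
$$J(v_s)-J(\bar u)=2s^2q(\xi)+o(s^2)<0$$
for small $s$. Thus $\bar u$ is not even a local minimum in the sense of $L^2(Q)$, and (F) fails by Theorem 3. This completes the proof of Theorem 4. $\square$

## References

1. E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012), pp. 2355–2372.
2. E. Casas, A. Domínguez Corella, and N. Jork, *New assumptions for stability analysis in elliptic optimal control problems*, SIAM J. Control Optim., 61 (2023); arXiv:2205.03813.
3. E. Casas and N. Jork, *Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization*, arXiv:2603.18745, 2026.
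4. E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603; arXiv:1905.05422.
5. E. Casas, C. Ryll, and F. Tröltzsch, *Second order and stability analysis for optimal sparse control of the FitzHugh-Nagumo equation*, SIAM J. Control Optim., 53 (2015), pp. 2168–2202.
6. E. Casas and F. Tröltzsch, *Second order optimality conditions for weak and strong local solutions of parabolic optimal control problems*, Vietnam J. Math., 44 (2016), pp. 181–202.
7. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.
8. A. Domínguez Corella, N. Jork, and V. M. Veliov, *On the solution stability of parabolic optimal control problems*, Comput. Optim. Appl., 86 (2023), pp. 1035–1079.
9. J. Dunn, *On second order sufficient optimality conditions for structured nonlinear programs in infinite-dimensional function spaces*, in Mathematical Programming with Data Perturbations, A. Fiacco, ed., Marcel Dekker, 1998, pp. 83–107.
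10. O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.
11. H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming, 16 (1979), pp. 98–110.
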